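# ON THE LIMITS OF EUCLIDEAN DISTANCE BOUNDS IN BINARY QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrangian bound of a binary quadratic program can be improved by using the distance from $\{-1,1\}^n$ to a subspace. We study how much can be gained when the Euclidean distances to *all* subspaces are used together. For a homogeneous maximization problem with zero diagonal, let opt, dis and sdp denote the optimal value, the resulting bound and the Lagrangian bound. We first prove that $\mathrm{dis}\le \mathrm{opt}+\frac14\mathrm{sdp}+O(n^{31/16})$ when the coefficients lie in $[-1,1]$. We then show that the worst-case ratio dis/opt is $\Theta(\log n)$, the same order as for the Lagrangian bound. Finally, for every limiting ratio opt/sdp in $[0,\frac14]$, we construct instances with $\mathrm{sdp}=n^{2-o(1)}$ on which the first inequality is asymptotically tight. Both families of examples are unweighted maximum cut problems, and no complexity assumption is used.

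**Key words.** Binary quadratic programming; duality gap; distance bound; gap inequalities; maximum cut.

**AMS subject classifications.** 90C10, 90C22, 90C27

## 1. Introduction

We study lower bounds for the problem

$$(P)\qquad \min_{x\in\{-1,1\}^n} x^TQx,$$

where $Q$ is symmetric. The diagonal of $Q$ contributes only a constant, so we take it to be zero. Let $(D)$ be the Lagrangian dual obtained from the constraints $x_i^2=1$, let $\lambda^*$ be its optimal solution, and let $v(\cdot)$ denote an optimal value.

Sun, Liu, Li and Gao [16] showed that $v(D)$ can be raised to

$$\nu=v(D)+\xi_{r+1}\delta^2. \tag{1.1}$$

Here $\xi_{r+1}$ is the least positive eigenvalue of $Q+\mathrm{diag}(\lambda^*)$, and $\delta$ is the distance from $\{-1,1\}^n$ to the null space of this matrix. Their result also allows a linear term. Without that term, (1.1) agrees with a bound of Malik et al. [14]. Ben-Ameur and Neto [5] obtained a stronger bound from the distances to a chain of subspaces. The gap inequalities of Laurent and Poljak [11], studied further in [8], use the distances to hyperplanes.

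To find the limit of this approach, we grant the distance to every subspace at no cost and combine all the resulting inequalities optimally. It is convenient to change signs. Put $A=-Q$, $\mathrm{opt}(A)=-v(P)$ and $\mathrm{sdp}(A)=-v(D)$. The bound $\mathrm{dis}(A)$ given by all distances is defined in Section 2 and satisfies

$$0\le \mathrm{opt}(A)\le \mathrm{dis}(A)\le -\nu\le \mathrm{sdp}(A).$$

If $Q$ is the adjacency matrix of a graph with edge set $E$, the maximum cut has size $|E|/2+\mathrm{opt}(A)/4$. In this case we also speak of the values opt, dis and sdp of the graph.

It is known that $\mathrm{sdp}=O(\log n)\,\mathrm{opt}$ [6, 15], and this order is attained [2]. Khot and O'Donnell [10] gave graphs whose semidefinite bound is a fraction $\frac12+\varepsilon$ of the total weight, while no cut exceeds $\frac12+O(\varepsilon/\log(1/\varepsilon))$. Some particular families of valid inequalities, such as the clique-web inequalities, improve sdp by at most a constant factor [12]. These results do not determine the strength of dis. Neither does hardness of approximation, since computing even one distance can be NP-hard [5].

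We prove three results.

1. If $|A_{ij}|\le1$, then $\mathrm{dis}\le t\,\mathrm{opt}+\mathrm{sdp}/(4t)+O(n^{31/16})$ for every $t\in[\frac12,1]$ (Theorem 1). Up to the error term, distances therefore remove at least half of the duality gap and leave at most $\mathrm{sdp}/4$.

2. There are simple graphs with $\mathrm{dis}=\Omega(\log n)\,\mathrm{opt}$ (Theorem 2). More generally, the lower bounds of [2] and [10] remain valid, up to constant factors, after all distance inequalities have been added.

3. For every $\theta\in[0,\frac14]$ there are simple graphs with $\mathrm{sdp}=n^{2-o(1)}$, $\mathrm{opt}/\mathrm{sdp}\to\theta$ and $\mathrm{dis}/\mathrm{sdp}\to\theta+\frac14$ (Theorem 3).

In particular, among graphs with $\mathrm{sdp}=n^{2-o(1)}$ and $\mathrm{opt}=o(\mathrm{sdp})$, the worst-case fraction of the duality gap removed by all Euclidean distances is exactly $3/4$.

Section 2 defines the relaxation and compares it with earlier bounds. Section 3 proves the guaranteed reduction. Section 4 gives conditions under which a matrix satisfies every distance inequality, and Section 5 uses them to construct the examples. Section 6 discusses the scope of the results.

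## 2. Distance inequalities and earlier bounds

This section defines the relaxation and shows that examples with signed coefficients can be turned into graphs.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $M\bullet Y=\mathrm{tr}(M^TY)$. The all-ones vector is $e$, and $M^\circ$ is $M$ with its diagonal set to zero. A quadratic form with zero diagonal is affine in each variable, so

$$\mathrm{opt}(A)=\max_{x\in[-1,1]^n}x^TAx. \tag{2.1}$$

By semidefinite duality, $\mathrm{sdp}(A)$ is the maximum of $A\bullet Y$ over $\mathcal E_n=\{Y\succeq0 \mid Y_{ii}=1\}$.

For a linear subspace $C\subseteq\mathbb R^n$, let $\delta(C)=\mathrm{dist}(\{-1,1\}^n,C)$, and let $P_C$ be the orthogonal projection onto $C$. Every matrix $Y=xx^T$ with $x\in\{-1,1\}^n$ satisfies the *distance inequality*

$$(I-P_C)\bullet Y\ge\delta(C)^2. \tag{2.2}$$

Let $\mathcal D_n$ be the set of $Y\in\mathcal E_n$ that satisfy (2.2) for all $C$, and define

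$$\mathrm{dis}(A)=\max\{A\bullet Y\mid Y\in\mathcal D_n\}.$$

Since $Y$ has unit diagonal, the inequalities (2.2) are equivalent to

$$P^\circ\bullet Y\le\mathrm{opt}(P^\circ)\quad\text{for every orthogonal projection }P. \tag{2.3}$$

Affine subspaces add nothing for $(P)$. If $z\perp C$, the symmetry of the cube gives $\delta(C+z)^2\le\delta(C)^2+\|z\|^2$. Hence the linearized inequality $(I-P_C)\bullet Y-2z^Tx+\|z\|^2\ge\delta(C+z)^2$ holds whenever $Y\in\mathcal D_n$ and $x=0$.

**Proposition 1.** *Let $\lambda\in\mathbb R^n$, let $\xi_1\le\dots\le\xi_n$ be the eigenvalues of $Q+\mathrm{diag}(\lambda)$, and let $C_k$ be the span of the first $k$ vectors of a corresponding orthonormal eigenbasis. Then*

$$-\mathrm{dis}(A)\ \ge\ -e^T\lambda+n\xi_1+\sum_{k=1}^{n-1}(\xi_{k+1}-\xi_k)\,\delta(C_k)^2. \tag{2.4}$$

*Proof.* We have $Q+\mathrm{diag}(\lambda)=\xi_1I+\sum_k(\xi_{k+1}-\xi_k)(I-P_{C_k})$. Take the inner product with $Y\in\mathcal D_n$ and apply (2.2). □

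The right side of (2.4) is the spectral bound of [5], with an arbitrary diagonal. Taking $\lambda=\lambda^*$ and keeping only the term of the sum that belongs to the null space gives (1.1). For hyperplanes, (2.2) gives the gap inequalities, which include the triangle and hypermetric inequalities. Thus dis is at least as strong as all these bounds used together.

**Lemma 1.** *Let $A$ be symmetric with zero diagonal and $|A_{ij}|\le\frac12$. There is a simple graph on $n$ vertices whose values opt, dis and sdp each differ from those of $A$ by $O(n^{3/2})$.*

*Proof.* The three values are unchanged when $A$ is conjugated by a diagonal sign matrix. Choose an optimal matrix for each of the three problems. After a uniformly random conjugation, $e^TYe$ has mean $n$ for each of them. We may therefore assume that all three satisfy $e^TYe\le3n$.

Include each edge $ij$ independently with probability $\frac12-A_{ij}$. The adjacency matrix is $Q'=\frac12(ee^T-I)-A+E$, where $E$ is symmetric with independent, bounded, centered entries above the diagonal. Such a matrix has norm $O(\sqrt n)$ with positive probability [17, Section 4.4]. In that case, for all $Y\in\mathcal E_n$,

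$$-Q'\bullet Y=A\bullet Y-\tfrac12e^TYe+O(n^{3/2}).$$

The term $e^TYe$ is always nonnegative, and it is at most $3n$ at the three optimal matrices. □

## 3. Guaranteed reduction of the duality gap

We now show that suitable subspaces remove a large part of the gap. They are obtained by slightly tilting coordinate subspaces.

**Lemma 2.** *Let $S,T$ partition $\{1,\dots,n\}$ with $|S|\ge n/4$. Let $G\in\mathbb R^{S\times T}$ and $0\preceq M\in\mathbb R^{T\times T}$ have Frobenius norm at most $g$. Put $\ell(Y)=2G\bullet Y_{ST}-M\bullet Y_{TT}$. Then every $Y\in\mathcal D_n$ satisfies*

$$\ell(Y)\le\max_{x\in\{-1,1\}^n}\ell(xx^T)+O(gn^{7/8}).$$

*Proof.* We may assume $g=1$ and $n\ge256$. Let $M'$ retain the $\min(|S|,|T|)$ largest eigenvalues of $M$. Then $\|M-M'\|\le2/\sqrt n$. The spectral decomposition gives $M'=H^TH$, where $H\in\mathbb R^{S\times T}$ has mutually orthogonal rows.

Set

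$$\varepsilon=n^{-1/4},\qquad L=\varepsilon G+\sqrt\varepsilon H,\qquad K=(I-L^TL)^{1/2}.$$

We have $\|L\|\le2\sqrt\varepsilon\le1$ and $\|I-K\|\le4\varepsilon$. The matrix with block $K$ in the rows $T$ and block $L$ in the rows $S$ has orthonormal columns. Let $P$ be the projection onto their span.

Let $Y=XX^T\in\mathcal E_n$, and let $X_S,X_T$ be the row blocks of $X$. Then

$$P\bullet Y=\|KX_T+L^TX_S\|_F^2=|T|-\|LX_T\|_F^2+2(KX_T)\bullet(L^TX_S)+\|L^TX_S\|_F^2.$$

We have $\|X\|_F^2=n$. Since $HH^T$ is diagonal, we also have $\|H^TX_S\|_F^2=\mathrm{tr}\,M'\le\sqrt n$. Consequently,

$$
\begin{aligned}
\varepsilon^{-1}\|LX_T\|_F^2&=M\bullet Y_{TT}+O(\sqrt\varepsilon\, n+\sqrt n),\\
\varepsilon^{-1}(KX_T)\bullet(L^TX_S)&=G\bullet Y_{ST}+O(\varepsilon n+\varepsilon^{-1/2}n^{3/4}),\\
\varepsilon^{-1}\|L^TX_S\|_F^2&=O(\varepsilon n+\sqrt n).
\end{aligned}
$$

Thus $\varepsilon^{-1}(P\bullet Y-|T|)=\ell(Y)+O(n^{7/8})$ uniformly on $\mathcal E_n$. For $Y\in\mathcal D_n$ we have $P\bullet Y\le\max_x x^TPx$, and the lemma follows. □

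The next proof averages Lemma 2 over a random partition. The sampling step is in the spirit of the sampling theorems for dense problems in [1].

**Theorem 1.** *Let $A$ be symmetric with zero diagonal and $|A_{ij}|\le1$. For every $t\in[\frac12,1]$,*

$$\mathrm{dis}(A)\le t\,\mathrm{opt}(A)+\frac{\mathrm{sdp}(A)}{4t}+O(n^{31/16}), \tag{3.1}$$

*with an absolute implied constant.*

*Proof.* Let $\Lambda\succeq A$ be diagonal with $\mathrm{tr}\,\Lambda=\mathrm{sdp}(A)$. Complementarity with an optimal $Y^*\in\mathcal E_n$ gives $0\le\Lambda_{ii}=(AY^*)_{ii}\le n$. Put

$$\Gamma=\Lambda+n^{15/16}I,\qquad \bar A=\Gamma^{-1/2}A\Gamma^{-1/2}\preceq I.$$

Let $\bar A_+$ and $\bar A_-$ be the positive and negative parts of $\bar A$. Define $B=\Gamma^{1/2}\bar A_+\Gamma^{1/2}$ and $B'=\Gamma^{1/2}\bar A_-\Gamma^{1/2}$. Then

$$A=B-B',\qquad 0\preceq B\preceq\Gamma,\qquad B'\succeq0,\qquad \|B\|_F,\|B'\|_F\le g:=2n^{17/16}.$$

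For $u,v\in[-1,1]^n$, completing the square gives

$$u^TBv-t\,v^TB'v=t\,v^TAv+(u^TBv-t\,v^TBv)\le t\,\mathrm{opt}(A)+\frac{\mathrm{tr}\,\Gamma}{4t}. \tag{3.2}$$

Choose independent uniform signs $\sigma_i$, and let $S=\{i\mid\sigma_i=-1\}$ and $T=\{i\mid\sigma_i=1\}$. Put

$$\ell(Y)=4B_{ST}\bullet Y_{ST}-4t\,B'_{TT}\bullet Y_{TT}.$$

For fixed $Y\in\mathcal D_n$, using $t\le1$ and $B'\bullet Y\ge0$, we get

$$\mathbb E\,\ell(Y)=B\bullet Y-\mathrm{tr}\,B-t(B'\bullet Y+\mathrm{tr}\,B')\ge A\bullet Y-2g\sqrt n. \tag{3.3}$$

We next bound the maximum of $\ell$ over binary points. Let $H$ be the matrix obtained by stacking $B$ on $B'$, with columns $h_i$. Write $x_S$ for $x$ with its entries outside $S$ set to zero. As $x$ ranges over $[-1,1]^n$, the sets $\{Hx\}$, $\{2Hx_S\}$ and $\{2Hx_T\}$ have the support functions

$$\sum_i|h_i^T\omega|,\qquad\sum_i(1-\sigma_i)|h_i^T\omega|,\qquad\sum_i(1+\sigma_i)|h_i^T\omega|.$$

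The last two sets are therefore within Hausdorff distance

$$\Delta=\sup_{\|\omega\|\le1}\Big|\sum_i\sigma_i|h_i^T\omega|\Big|$$

of the first. The contraction principle for Rademacher sums [13, Theorem 4.12] gives $\mathbb E\Delta\le2\,\mathbb E\|\sum_i\sigma_ih_i\|\le2\|H\|_F=O(g)$.

Given a binary $x$, choose $u,v\in[-1,1]^n$ with $\|H(2x_S-u)\|\le\Delta$ and $\|H(2x_T-v)\|\le\Delta$. Then $\ell(xx^T)$ differs from the left side of (3.2) by at most $6\sqrt n\Delta$. Hence

$$\mathbb E\max_x\ell(xx^T)\le t\,\mathrm{opt}(A)+\frac{\mathrm{sdp}(A)+n^{31/16}}{4t}+O(g\sqrt n). \tag{3.4}$$

Lemma 2 applies unless $|S|<n/4$. That event has probability at most $4/n$, and $|\ell|=O(gn)$ on $\mathcal E_n$ for every partition. Therefore $\mathbb E\,\ell(Y)\le\mathbb E\max_x\ell(xx^T)+O(gn^{7/8})$. Together with (3.3) and (3.4), this proves (3.1). □

## 4. Matrices satisfying all distance inequalities

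To limit the strength of dis, we must verify (2.3) for all projections at once. This section gives two sufficient conditions.

Call a pair $(u,v)$ of random vectors in $[-1,1]^n$ *admissible* if

$$Z=\mathbb E\,uv^T\ \text{ is symmetric}\qquad\text{and}\qquad R:=Z-\mathbb E\,vv^T\succeq0.$$

In that case we also have

$$R':=\mathbb E\,uu^T-Z=R+\mathbb E(u-v)(u-v)^T\succeq0.$$

Moreover, $0\le R_{ii}\le R'_{ii}\le1$.

### 4.1. A general estimate

Fix an orthogonal projection $P$, and write $p_i=P_{ii}$ and $q_i=1-p_i$. The identity $P^2=P$ gives

$$\sum_{j\ne i}P_{ij}^2=p_iq_i. \tag{4.1}$$

Put $J(P)=\sum_{i\ne j}P_{ij}^2/\sqrt{p_ip_j}$, omitting the terms with $P_{ij}=0$.

**Lemma 3.** (i) *We have $\sum_ip_iq_i\le J(P)\le\frac\pi2\mathrm{opt}(P^\circ)$.*

(ii) *Let $(u,v)$ be admissible, let $\alpha\in[0,1]^n$, and put $\mu_i=\alpha_iv_i+(1-\alpha_i)u_i$. Then*

$$P^\circ\bullet Z\le\mathbb E\,\mu^TP^\circ\mu+\sum_i\big[q_i\alpha_i^2R_{ii}+p_i(1-\alpha_i)^2R'_{ii}\big]. \tag{4.2}$$

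*Proof.* (i) The first inequality follows from (4.1). For the second, discard the indices with $p_i=0$ and take standard Gaussian variables $g_i$ with correlations $\rho_{ij}=P_{ij}/\sqrt{p_ip_j}$. As in [9], the vector of their signs has expected value

$$\frac2\pi\sum_{i\ne j}P_{ij}\arcsin\rho_{ij}\ge\frac2\pi J(P)$$

in the quadratic form $P^\circ$.

(ii) With $D=\mathrm{diag}(\alpha)$, direct expansion gives

$$Z=\mathbb E\,\mu\mu^T+DRD-(I-D)R'(I-D).$$

Since $0\preceq P\preceq I$, every $M\succeq0$ satisfies $-\sum_ip_iM_{ii}\le P^\circ\bullet M\le\sum_iq_iM_{ii}$. Apply this to the last two matrices. □

**Proposition 2.** *For every admissible pair, $I+\frac13Z^\circ\in\mathcal D_n$.*

*Proof.* The matrix belongs to $\mathcal E_n$ because $Z\succeq0$ and $Z_{ii}\le1$. Take $\alpha_i=p_i$ in (4.2). The sum is then at most $\sum_ip_iq_i$, and the expectation is at most $\mathrm{opt}(P^\circ)$ by (2.1). Hence $P^\circ\bullet Z\le(1+\frac\pi2)\mathrm{opt}(P^\circ)$, which implies (2.3). □

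### 4.2. Removing the constant factor

The sharp result requires a factor close to $1$ in place of $\frac13$. We obtain it by adding correlated noise to $\mu$. The gain from this noise pays for the sum in (4.2).

Let $g$ be standard Gaussian with density $\varphi$. Define $z_\beta$ by $\Pr(|g|>z_\beta)=\beta$, and let $h_\beta(g)=\mathrm{sign}(g)\mathbf 1\{|g|>z_\beta\}$. Put

$$f=h_{1/2},\qquad \tilde f=\tfrac12h_{1/2}+h_{1/4}.$$

Both functions are odd. They satisfy $|f|\le1$, $|\tilde f|\le\frac32$ and $\mathbb E|f|=\mathbb E|\tilde f|=\frac12$.

**Lemma 4.** *Let $g,g'$ be jointly Gaussian standard variables with correlation $\rho$. Then $\rho\,\mathbb Ef(g)f(g')\ge\frac25\rho^2$. If one or both copies of $f$ are replaced by $\tilde f$, the inequality holds with $\frac{\sqrt3}4$ in place of $\frac25$.*

*Proof.* For an odd function $h$, write $\hat h=\mathbb E\,gh(g)$. Its Hermite expansion has only odd terms, so

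$$\rho^2\hat h^2\le\rho\,\mathbb Eh(g)h(g')\le\rho^2\,\mathbb Eh^2. \tag{4.3}$$

The normal quantiles are $z_{1/2}=0.6744\ldots$ and $z_{1/4}=1.1503\ldots$. Since $\hat h_\beta=2\varphi(z_\beta)$, we get $\hat h_{1/2}>0.635$ and $\hat h_{1/4}>0.411$. Thus (4.3) gives the constant $0.635^2>\frac25$ for $(f,f)$, and $0.728^2>\frac{\sqrt3}4$ for $(\tilde f,\tilde f)$.

For the mixed pair, put $a=(\tilde f+f)/2$ and $b=(\tilde f-f)/2$. Then

$$\mathbb Ef(g)\tilde f(g')=\mathbb Ea(g)a(g')-\mathbb Eb(g)b(g').$$

Here $\hat a=\frac34\hat h_{1/2}+\frac12\hat h_{1/4}>0.6817$ and $\mathbb Eb^2=\frac1{32}$. By (4.3), the constant is at least $0.6817^2-\frac1{32}>0.4334>\frac{\sqrt3}4$. □

**Proposition 3.** *Let $(u,v)$ be admissible. Suppose that*

$$\Pr(v_i\ne u_i/2)\le\eta\ \text{ for all }i,\qquad|\mathbb E\,u_iu_j|\le\eta\ \text{ for all }i\ne j. \tag{4.4}$$

*Then $I+Z^\circ/(1+11\eta)\in\mathcal D_n$.*

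*Proof.* As before, the matrix lies in $\mathcal E_n$. Fix a projection $P$ and take $\alpha_i=\min(1,\sqrt{3p_i})$. An index with $p_i\in\{0,1\}$ has a zero row in $P^\circ$ and contributes nothing to (4.2), so we discard all such indices. For the others put

$$w_i=\frac{\alpha_i}{\sqrt{p_i}}\in[1,\sqrt3],\qquad r_i=\frac{(1-\alpha_i)^2}{q_i}\in[0,1],\qquad \ell_i=\frac{w_i^2}4+\frac{r_i}2.$$

We have $R_{ii}=\mathbb E\,v_i(u_i-v_i)\le\frac14$ and $R'_{ii}=\mathbb E\,u_i(u_i-v_i)\le\frac12+2\eta$. Hence (4.1) and Lemma 3 give

$$P^\circ\bullet Z\le\mathbb E\,\mu^TP^\circ\mu+\sum_{i\ne j}P_{ij}^2\,\frac{\ell_i+\ell_j}2+2\eta J(P). \tag{4.5}$$

*Adding noise.* Let $f_i=\alpha_if$ if $\alpha_i>\frac23$, and $f_i=\alpha_i\tilde f$ otherwise. Then $|f_i|\le1$ and $\mathbb E|f_i|=\alpha_i/2$. Take the Gaussian variables from the proof of Lemma 3, independently of $(u,v)$, and set

$$x_i=\begin{cases}f_i(g_i)+(1-|f_i(g_i)|)\,u_i,&\text{if }v_i=u_i/2,\\ \mu_i,&\text{otherwise.}\end{cases}$$

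Then $x\in[-1,1]^n$ and $\mathbb E(x\mid u,v)=\mu$.

If the first case holds for both $i$ and $j$, the conditional covariance of $x_i$ and $x_j$ is

$$\mathbb Ef_i(g_i)f_j(g_j)+u_iu_j\,\mathrm{Cov}\big(|f_i(g_i)|,|f_j(g_j)|\big),$$

because the mixed terms vanish by parity. Otherwise it is zero. By the Hermite expansion, each of the two Gaussian covariances has absolute value at most $|\rho_{ij}|$. By (4.4), the expected conditional covariance therefore differs from $\mathbb Ef_i(g_i)f_j(g_j)$ by at most $(2\eta+3\eta)|\rho_{ij}|$. Lemma 4 now yields

$$\mathrm{opt}(P^\circ)\ge\mathbb E\,x^TP^\circ x\ge\mathbb E\,\mu^TP^\circ\mu+\sum_{i\ne j}P_{ij}^2\,c_{ij}w_iw_j-5\eta J(P), \tag{4.6}$$

where $c_{ij}=\frac25$ if $\alpha_i,\alpha_j>\frac23$, and $c_{ij}=\frac{\sqrt3}4$ otherwise.

*Comparing the sums.* We claim that $2c_{ij}w_iw_j\ge\ell_i+\ell_j$.

Suppose first that $\alpha_i,\alpha_j>\frac23$. Then $r_i,r_j\le\frac16$, and $w_i^2+w_j^2\le\frac4{\sqrt3}w_iw_j$. Hence

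$$\ell_i+\ell_j\le\Big(\frac1{\sqrt3}+\frac16\Big)w_iw_j<\frac45w_iw_j.$$

In the remaining case we may assume $\alpha_i\le\frac23$. Then $w_i=\sqrt3$, $\ell_i\le\frac54$ and $2c_{ij}w_iw_j=\frac32w_j$. If $\alpha_j<1$, then $w_j=\sqrt3$ and $\frac32w_j>\frac52\ge\ell_i+\ell_j$. If $\alpha_j=1$, then $\ell_j=w_j^2/4$ and

$$\tfrac32w_j-\tfrac54-\tfrac14w_j^2=\tfrac14(w_j-1)(5-w_j)\ge0.$$

This proves the claim. Combining (4.5), (4.6) and Lemma 3(i), we obtain

$$P^\circ\bullet Z\le\mathrm{opt}(P^\circ)+7\eta J(P)\le(1+11\eta)\,\mathrm{opt}(P^\circ).$$

This gives (2.3). □

## 5. Worst-case instances

Both constructions penalize deviation from a space of linear functions and make the diagonal negligible by repeating variables. These devices, and the $\ell_1$ bound on the coefficients of a bounded linear function, are familiar from [2, 3, 10]. The additional ingredient is a matrix $W$ with three eigenvalues, which supplies an admissible pair.

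### 5.1. The common construction

For a symmetric $d\times d$ matrix $W\succeq I$, let

$$K(W)=\{s\in\mathbb R^d\mid\|s\|_\infty\le1,\ \|Ws\|_\infty\le1\}.$$

This symmetric polytope is defined by $4d$ inequalities, so it has at most $16^d$ vertices. By linear programming duality, its support function is

$$\|y\|_W=\min\{\|a\|_1+\|b\|_1\mid y=a+Wb\}\ \ge\ \|y\|/\|W\|. \tag{5.1}$$

**Lemma 5.** *Let $X$ be an $n\times d$ matrix whose rows lie in $K(W)$. Choose a standard basis vector $e_l$ of $\mathbb R^d$ uniformly, and put $u=XWe_l$ and $v=Xe_l$. Then $(u,v)$ is admissible, with $Z=XWX^T/d$. If a symmetric matrix $M$ satisfies $X^TMX=\Phi$, then*

$$M^\circ\bullet Z\ge\frac{\mathrm{tr}(\Phi W)}d-\sum_i|M_{ii}|.$$

*Proof.* Both vectors lie in $[-1,1]^n$, and $Z-\mathbb E\,vv^T=X(W-I)X^T/d\succeq0$. Finally, $M\bullet Z=\mathrm{tr}(\Phi W)/d$ and $0\le Z_{ii}\le1$. □

We thus need a form $\Phi$ that is small on the unit ball of $\|\cdot\|_W$, although $\mathrm{tr}(\Phi W)/d$ is large.

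### 5.2. A logarithmic ratio

**Lemma 6.** *There is an absolute constant $c_0>0$ such that, for every sufficiently large multiple $d$ of $3$, there are symmetric matrices $W$ and $\Phi$ with*

$$I\preceq W\preceq3I,\qquad\|\Phi\|\le36,\qquad\frac{\mathrm{tr}(\Phi W)}d=1,\qquad y^T\Phi y\le\frac{c_0}d\|y\|_W^2\ \text{ for all }y.$$

*Proof.* Split $\mathbb R^d$ uniformly at random into three orthogonal subspaces of dimension $d/3$, with projections $\Pi_1,\Pi_2,\Pi_3$. We use the restricted isometry property of random projections ([4, Theorem 5.2], with the concentration estimate of [7]). It provides a constant $c>0$ such that, with probability tending to one,

$$\big|3\|\Pi_jw\|^2-\|w\|^2\big|\le\tfrac1{250}\|w\|^2,\qquad j=1,2,3, \tag{5.2}$$

for all $w$ with at most $2k$ nonzero entries, where $k=\lfloor cd\rfloor$. Fix such projections and put

$$W=\sum_jj\,\Pi_j,\qquad\Phi=3\sum_j\phi_j\Pi_j,\qquad(\phi_1,\phi_2,\phi_3)=\big(-\tfrac{19}2,\,12,\,-\tfrac92\big).$$

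The sums $\sum\phi_j$, $\sum j\phi_j$ and $\sum j^2\phi_j$ equal $-2$, $1$ and $-2$. In particular, $\mathrm{tr}(\Phi W)/d=1$.

Suppose that $a$ and $b$ each have at most $k$ nonzero entries, and let $\rho^2=\|a\|^2+\|b\|^2$. We have $\Pi_j(a+Wb)=\Pi_j(a+jb)$ and $\sum_j|\phi_j|(1+j^2)=124$. Hence (5.2) gives

$$(a+Wb)^T\Phi(a+Wb)\le-2\|a\|^2+2a^Tb-2\|b\|^2+\tfrac{124}{250}\rho^2\le-\tfrac12\rho^2.$$

Now let $\|y\|_W\le1$. Keep the $k$ entries of largest absolute value in each vector of an optimal representation (5.1). This gives $y=a+Wb+w$, with $a,b$ as above and $\|w\|\le3/\sqrt k$. Therefore

$$y^T\Phi y\le-\tfrac12\rho^2+O(\rho/\sqrt k)+O(1/k)\le O(1/d).\qquad\square$$

**Theorem 2.** *There are absolute constants $c_1,\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-3}$, some simple graph on $n$ vertices has*

$$\mathrm{dis}\ge\varepsilon n^2\qquad\text{and}\qquad\mathrm{opt}\le\frac{c_1\varepsilon n^2}{\log(1/\varepsilon)}.$$

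*Consequently, the worst-case ratio $\mathrm{dis}/\mathrm{opt}$ in dimension $n$ is $\Theta(\log n)$, both for simple graphs and for arbitrary symmetric matrices with zero diagonal.*

*Proof.* Let $d$ be the largest multiple of $3$ with $16^d\le\varepsilon^{-1/3}$, and take $W,\Phi$ from Lemma 6. Let the $m\le16^d$ vertices of $K(W)$ be the rows of $V$. Then $\|Vy\|_\infty=\|y\|_W\ge\|y\|/3$. Thus $V$ has full column rank, and its pseudoinverse satisfies $\|V^+\|\le3$.

Form $X$ by repeating each row of $V$ exactly $L=\lfloor n/m\rfloor$ times and adding zero rows until there are $n$ rows. For $x\in\mathbb R^n$, let $z\in\mathbb R^m$ list the averages of $x$ over the $m$ groups, and let $y=V^+z$. Define a symmetric matrix $M$ by

$$x^TMx=y^T\Phi y-\frac{2c_0}d\|z-Vy\|^2.$$

Then $X^TMX=\Phi$. As a quadratic form in $z$, the right side has norm $O(1)$. Hence $|M_{ij}|=O(L^{-2})$ and $\sum_i|M_{ii}|=O(m/L)=O(\varepsilon)$.

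If $x\in[-1,1]^n$, then $\|y\|_W\le1+\|z-Vy\|$. Lemma 6 therefore gives $x^TMx\le2c_0/d$, and so $\mathrm{opt}(M^\circ)=O(1/d)$. On the other hand, Lemma 5 and Proposition 2 give $\mathrm{dis}(M^\circ)\ge\frac13-O(\varepsilon)\ge\frac14$.

The entries of $8\varepsilon n^2M^\circ$ are $O(\varepsilon m^2)=O(\varepsilon^{1/3})$, so Lemma 1 applies to this matrix. Its error is $O(n^{3/2})=O(\varepsilon^{3/2}n^2)$. Since $d=\Theta(\log(1/\varepsilon))$, the first assertion follows.

Taking $\varepsilon=n^{-1/3}$ gives the ratio $\Omega(\log n)$. The matching upper bound is $\mathrm{dis}\le\mathrm{sdp}=O(\log n)\,\mathrm{opt}$ [6]. □

### 5.3. Sharpness of the constant 1/4

Proposition 3 requires nearly uncorrelated coordinates, which restricts the repetition of variables. We use small-bias codes to meet this requirement.

For all large $k$ there are two $2^k\times k^2$ sign matrices $H_k,H'_k$ with the following properties:

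- their $2k^2$ columns are mutually orthogonal;
- in either matrix, distinct rows have inner product at most $2k^{3/2}$ in absolute value.

To see this, choose the columns as independent random characters of $\mathbb F_2^k$. They are distinct with probability $1-o(1)$. The inner product of two rows depends only on the difference of their indices. By Hoeffding's inequality, the second property fails with probability at most $4\cdot2^k\exp(-2k)$.

For the rest of this section, fix $\theta\in[0,\frac14]$ and $0<\eta\le\frac14$. Choose $\zeta>1+1/\eta$ so large that

$$(\eta/\zeta)\big((\zeta-1)\eta-1\big)^2\ge1. \tag{5.3}$$

For a large integer $k_0$, put $d_0=2^{k_0}$ and $\kappa=d_0/k_0^2$. Write

$$G=H_{k_0}H_{k_0}^T/k_0^2=\kappa\Pi,\qquad G'=H'_{k_0}(H'_{k_0})^T/k_0^2=\kappa\Pi',$$

where $\Pi$ and $\Pi'$ are orthogonal projections with $\Pi\Pi'=0$. Define

$$W_0=I+\Pi+(\zeta-1)\Pi',\qquad\Psi_0=(\tfrac14-\theta)I+\tfrac\eta\zeta G'\succeq0,\qquad\Phi_0=\tfrac14G-\Psi_0.$$

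**Lemma 7.** *If $k_0$ is sufficiently large, then*

$$\frac{\mathrm{tr}(\Phi_0W_0)}{d_0}\ge\theta+\frac14-2\eta\qquad\text{and}\qquad y^T\Phi_0y\le(\theta+2\eta)\|y\|_{W_0}^2\ \text{ for all }y.$$

*Proof.* Since $GW_0=2G$ and $G'W_0=\zeta G'$, the normalized trace equals $\frac12-(\frac14-\theta)(1+\zeta/\kappa)-\eta$. The first assertion follows because $\kappa\to\infty$ as $k_0\to\infty$.

As $k_0\to\infty$, the entries of $G-I$, $G'-I$, $\Pi$ and $\Pi'$ tend to zero uniformly. Let $y=a+W_0b$ with $\|a\|_1+\|b\|_1\le1$, and put $w=a+b$. Uniformly in $a$ and $b$,

$$y^T\Phi_0y=\tfrac14\|w+b\|^2-(\tfrac14-\theta)\|w\|^2-\tfrac\eta\zeta\|w+(\zeta-1)b\|^2+o(1).$$

Since $\|w\|,\|b\|\le1$, the first two terms sum to at most $\theta+\|b\|$. If $\|b\|>\eta$, the third term is at most $-1$ by (5.3). In either case the total is at most $\theta+\eta+o(1)$. □

Fix such a $k_0$. From now on $k\to\infty$, and implied constants may depend on $\theta$ and $\eta$. Put

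$$h=k^2,\qquad d=hd_0,\qquad W=I_h\otimes W_0,\qquad\Phi=I_h\otimes\Phi_0,\qquad\Psi=I_h\otimes\Psi_0.$$

A vector $y\in\mathbb R^d$ consists of blocks $y_1,\dots,y_h\in\mathbb R^{d_0}$, and $K(W)=K(W_0)^h$. Call a vector *sparse* if at most $\eta h$ of its blocks are nonzero.

**Lemma 8.** *For large $k$ there is a matrix $V$ with $m=O(h^2)$ rows, each a sparse vector in $K(W)$, such that*

$$(1+\eta)\|Vy\|_\infty^2\ge\sum_{j=1}^h\|y_j\|_{W_0}^2\quad\text{for all }y\in\mathbb R^d. \tag{5.4}$$

*Proof.* Choose the blocks of a random vector $s$ independently. Each block is zero with probability $1-\eta/2$ and is otherwise a uniformly chosen vertex of $K(W_0)$. Let $\beta>0$ be the probability of any one vertex.

Fix $y$ such that the numbers $a_j=\|y_j\|_{W_0}$ satisfy $\sum_ja_j^2=1+\eta$, and order them decreasingly. The variables $s_j^Ty_j$ are independent and symmetric. The $j$th is bounded by $a_j$ in absolute value, and it equals $a_j$ with probability at least $\beta$. Let $r$ be a large fixed integer.

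If $a_1+\dots+a_r>1$, then $\Pr(s^Ty>1)\ge\beta^r/2$.

Otherwise $\sum_{j>r}a_j^2\ge\eta$, and $a_j\le1/r$ for $j>r$. The sum of the terms with $j>r$ then has variance at least $\beta\eta$. The Berry–Esseen theorem and the symmetry of the first $r$ terms give

$$\Pr(s^Ty>1)\ge\frac12\left[\Pr\Big(g>\frac1{\sqrt{\beta\eta}}\Big)-\frac1{r\sqrt{\beta\eta}}\right],$$

where $g$ is standard Gaussian. Choose $r$ so that the right side is positive.

The vector $s$ is sparse with probability $1-o(1)$. Hence, with probability bounded below independently of $k$ and $y$, it is sparse and satisfies $s^Ty>1$.

The distribution of $s$ is supported on $\exp(O(h))$ points. The arrangement of the corresponding hyperplanes $\{y\mid s^Ty=1\}$ in $\mathbb R^d$ has $\exp(O(h^2))$ faces. There are thus only $\exp(O(h^2))$ different events $\{s^Ty>1\}$. By a union bound, some sample of $O(h^2)$ points contains a sparse $s$ with $s^Ty>1$ for every $y$ normalized as above. Take the sparse points of this sample as the rows of $V$. Then (5.4) follows by homogeneity. □

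**Theorem 3.** *For every $\theta\in[0,\frac14]$ there is a sequence of simple graphs, with numbers of vertices $n\to\infty$, such that*

$$\mathrm{sdp}=n^{2-o(1)},\qquad\frac{\mathrm{opt}}{\mathrm{sdp}}\to\theta,\qquad\frac{\mathrm{dis}}{\mathrm{sdp}}\to\theta+\frac14.$$

*Proof.* We construct the points and the objective, and then estimate the three values.

*The points.* Let $U=H_k\otimes H_{k_0}^T$. This is a sign matrix with $n_0=2^kk_0^2$ rows and $d$ columns, and

$$U^TU=n_0(I_h\otimes G),\qquad UW=2U.$$

Distinct rows of $U$ have inner product at most $2d/\sqrt k$ in absolute value.

Let $X$ consist of the rows of $U/2$, followed by $n_0$ copies of each row of the matrix $V$ from Lemma 8. It has $n=(m+1)n_0=n_0^{1+o(1)}$ rows, all in $K(W)$.

Let $(u,v)$ be the pair given by Lemma 5. For a row of $U/2$ we always have $v_i=u_i/2$, and two such rows satisfy $|\mathbb E\,u_iu_j|\le2/\sqrt k$. For any other row, $u_i=v_i=0$ with probability at least $1-\eta$, because the row is sparse and $W$ is block diagonal. Thus (4.4) holds for large $k$.

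*The objective.* For $x\in\mathbb R^n$, let $x^0$ consist of its first $n_0$ entries. Let $z\in\mathbb R^m$ list the averages of $x$ over the other $m$ groups. By (5.1) and (5.4), $V$ has full column rank and $\|V^+\|=O(1)$. Put

$$y=V^+z,\qquad a=\frac{U^Tx^0}{n_0\sqrt\kappa},\qquad b=\frac{(I_h\otimes G)y}{2\sqrt\kappa}.$$

Define a symmetric matrix $M$ by

$$x^TMx=\|a\|^2-y^T\Psi y-\tfrac1\eta\|a-b\|^2-\big(1+\tfrac1\eta\big)\|z-Vy\|^2. \tag{5.5}$$

Since $G^2=\kappa G$, we have $\|b\|^2-y^T\Psi y=y^T\Phi y$. When $x$ lies in the range of $X$, we have $x=Xy$, $a=b$ and $z=Vy$. Hence $X^TMX=\Phi$.

As a quadratic form in $(a,z)$, the right side of (5.5) has norm $O(1)$. Each variable $x_i$ enters $(a,z)$ through a vector of norm $O(\sqrt d/n_0)$. Therefore

$$|M_{ij}|=O(d/n_0^2),\qquad\sum_i|M_{ii}|=o(1). \tag{5.6}$$

*The three values.* We have $\|a\|^2\le\|x^0\|^2/n_0$, and the other terms of (5.5) are nonpositive. Thus $M$ is dominated by a diagonal matrix of trace one, and

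$$\mathrm{sdp}(M^\circ)\le1+o(1). \tag{5.7}$$

Next let $x\in[-1,1]^n$ and $\rho=\|z-Vy\|$. Since $\|a\|\le1$,

$$\|a\|^2-\tfrac1\eta\|a-b\|^2\le\|b\|^2+2\|a-b\|-\tfrac1\eta\|a-b\|^2\le\|b\|^2+\eta.$$

Lemmas 7 and 8 give

$$y^T\Phi y\le(\theta+3\eta)\|Vy\|_\infty^2\le(\theta+3\eta)(1+\rho)^2\le\theta+3\eta+2\rho+\rho^2.$$

Substituting these estimates into (5.5) yields $x^TMx\le\theta+5\eta$. Hence

$$\mathrm{opt}(M^\circ)\le\theta+5\eta+o(1). \tag{5.8}$$

Finally, Proposition 3 and Lemmas 5 and 7 give

$$\mathrm{dis}(M^\circ)\ge\frac{\theta+\frac14-2\eta-o(1)}{1+11\eta}\ge\theta+\frac14-8\eta-o(1). \tag{5.9}$$

*Passing to graphs.* By (5.6), there is a factor $\tau=\Theta(n_0^2/d)=n^{2-o(1)}$ such that the entries of $\tau M^\circ$ lie in $[-\frac12,\frac12]$. Lemma 1 gives a graph whose three values, divided by $\tau$, satisfy (5.7)–(5.9).

Theorem 1 with $t=1$ gives $\mathrm{dis}\le\mathrm{opt}+\frac14\mathrm{sdp}+o(\tau)$ for this graph. Together with (5.7)–(5.9), this supplies the opposite estimates

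$$\frac{\mathrm{opt}}\tau\ge\theta-8\eta-o(1),\qquad\frac{\mathrm{sdp}}\tau\ge1-52\eta-o(1),\qquad\frac{\mathrm{dis}}\tau\le\theta+\frac14+5\eta+o(1).$$

Let $\eta\to0$, choosing $k$ sufficiently large for each $\eta$. □

## 6. Conclusion and discussions

In [16], an improved bound is assessed by the fraction of the duality gap that it removes. Consider graphs with $\mathrm{sdp}=n^{2-o(1)}$ and $\mathrm{opt}/\mathrm{sdp}\to\theta\le\frac14$. Theorems 1 and 3 show that the smallest possible limit of this fraction, when all Euclidean distances are used, is

$$\frac{3-4\theta}{4-4\theta}.$$

Theorem 2 shows that no choice of multipliers or subspaces in (1.1) or (2.4), and no combination of such choices, improves the logarithmic order of the worst-case ratio. These statements concern the strength of the inequalities. They do not provide an efficient method for computing dis.

The restriction to Euclidean distance is essential. Weighted distances have also been proposed for estimating the duality gap [18], and arbitrary coordinate weights behave differently. Let $S,T$ be disjoint sets of size $\lfloor n/2\rfloor$. Give weight $\omega$ to the coordinates in $S$ and weight one to the others. As $\omega\to\infty$, the squared weighted distance from $x$ to $\{z\mid z_T=Lz_S\}$ tends to $\|x_T-Lx_S\|^2$. Taking $L=\rho M^{1/2}$, dividing by $\rho^2$ and letting $\rho\to\infty$ produces any positive semidefinite form $x_S^TMx_S$. After a diagonal shift, the weighted inequalities therefore imply

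$$A_{SS}\bullet Y_{SS}\le\mathrm{opt}(A_{SS})\le\mathrm{opt}(A).$$

Averaging over $S$ bounds their worst-case ratio by $4+o(1)$.

Two questions remain open. For $\mathrm{opt}/\mathrm{sdp}>\frac14$, the best choice of $t$ in Theorem 1 gives $\mathrm{dis}\le\sqrt{\mathrm{opt}\cdot\mathrm{sdp}}+O(n^{31/16})$, and we have not determined the sharp bound in this range. Also, Theorem 1 is informative only when the duality gap exceeds its error term. We do not know whether a fixed fraction of the gap is removed for arbitrary coefficients whenever $\mathrm{sdp}/\mathrm{opt}$ is large.
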